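\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Are Covering Numbers Needed?\\ A Short Proof of the Regret Bound for
Policy Learning with Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{opocher} bounds the regret of treatment rules that use a noisy proxy for
a latent trait. The proof imports its statistical term from a theorem that rests
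on covering numbers and chaining. I give a short, self-contained proof that
needs neither. It reveals the decisions of the estimated rule one at a time,
most uncertain first, and combines Sauer's lemma with two inequalities for the
entropy of a bit. Under the original assumptions, the universal constant can be
taken to be $4$, and the factor $1/k$ in the overlap constant $k$ improves to
$1/\sqrt{k(1-k)}$. The improvement shows that the accompanying minimax lower
bounds cannot hold as stated. I prove corrected versions.
\end{abstract}

\section{Introduction}

The gains from a policy often depend on a trait, such as business skill, that
can only be measured with error. \citet{opocher} studies how much welfare is
lost when the assignment rule is learned from an experiment and uses a proxy in
place of the trait. The main theorem of that paper (Theorem 3) states that the
regret of empirical welfare maximization, against an oracle who sees the trait,
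is at most
\begin{equation}\label{eq:target}
C_1\frac{M}{k}\sqrt{\frac{v}{n}}+M\kappa L_s\rho .
\end{equation}
Here $C_1$ is universal, $n$ is the sample size, $v$ is the VC dimension of the
policy class, and $\rho$ bounds the root mean squared error of the proxy. The
constants $M$, $k$, $\kappa$ and $L_s$ describe the outcome range, the overlap,
the margin and the smoothness of the score.

The second term of \eqref{eq:target} takes a few lines to derive. The difficulty
lies in the first, which has no $\log n$ factor and is obtained by citing
Theorem 2.1 of \citet{kt}. No proof can bypass this difficulty. Any VC class of
rules on the covariates can be written with scores $\pm1/\kappa$ that ignore the
trait. Then $L_s=0$, and \eqref{eq:target} is the cited theorem.

I prove \eqref{eq:target} directly. The key step bounds the correlation between
independent random signs and the decisions of any data-dependent rule from a VC
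class. I order the sample units so that each decision is the hardest to predict
from the earlier ones, and call its conditional entropy $h_m$. The correlation
is controlled by $\sum_m h_m/\sqrt m$. Sauer's lemma allows $\sum_m h_m$ to grow
like $v\log n$, but it keeps the weighted sum below $4\sqrt v$. This is why the
logarithm disappears.

Section \ref{sec:setting} fixes the model. Section \ref{sec:bounds} states the
regret bounds with and without the proxy, section \ref{sec:sharp} examines their
sharpness, and section \ref{sec:end} concludes. Appendix \ref{app:proofs}
contains the complete proof of both upper bounds. Appendix \ref{app:lower},
which that proof does not use, treats the lower bounds.

\subsection{Contribution to the Literature}

The rate $\sqrt{v/n}$ is classical, and the contribution here is the way it is
proved. The proofs I know of have two stages. The first derives a bound on
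covering numbers from the VC dimension \citep{dudley,haussler}. The second
builds nets at geometrically decreasing radii, links them into chains, and
applies a sub-Gaussian maximal inequality at each radius. \citet{kt} follow this
route after passing to a VC-subgraph class of weighted rules. \citet{alon} give
a recent account of the method, and \citet{zhang} carries it out with explicit
constants. One lemma, proved in less than a page, replaces both stages below. It
uses no metric on the policy class, no packing bound, no nets and no exponential
moments. The weights do not appear in it, so VC-subgraph classes are not needed
either.

The closest earlier arguments are information-theoretic. \citet{sz} write the
ghost sample of \citet{vc} in the form I use. They apply Sauer's lemma to the
whole sample, which leaves a logarithm. \citet{asadi} and \citet{zhou} combine
mutual information with chaining, and the latter recover $\sqrt{v/n}$ through a
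chain at dyadic radii. My martingale sum plays the role of their telescoping
sums. What changes is that it runs over the sample units, so its terms are
controlled by Sauer's lemma directly.

Two further ideas are borrowed. Inequality \eqref{eq:signs} is the entropy proof
of Chang's inequality by \citet{imr}. Conditioning on some coordinates to
control the others appears in \citet{haussler}, and in the pinning arguments of
\citet{montanari} and \citet{rt}. I am not aware of earlier work that combines
these ideas to obtain the VC rate.

Within policy learning, the model and the regret criterion are those of
\citet{opocher}. My treatment of the two approximation terms condenses the
arguments of that paper. That regret scales with the second moment of the
weights, and hence with $k^{-1/2}$, is known for other estimators
\citep{aw,jin}. Here it follows from the Cauchy--Schwarz inequality.

\section{Formal Setting, Definitions, and Main Assumptions}\label{sec:setting}

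\paragraph{Data Generating Process.}
A unit has covariates $X$, a latent trait $A\in\mathbb R$, a proxy $\hat A$, a
treatment $D\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$, with joint law $P$.
The sample consists of $n$ independent copies of $O=(Y,D,X,\hat A)$, where
$Y=Y(D)$. Write $e(X)=\Pb(D=1\mid X)$ and $\tau(Z)=\E[Y(1)-Y(0)\mid Z]$.

\paragraph{Policy Classes.}
Rules have the form $G_\theta(z)=\one\{s_\theta(z)\ge0\}$. The Covariate-Based
class $\G_x$ uses $Z=X$. The oracle class $\G_{x,a}$ and the augmented class
$\G_{x,\hat a}$ share one family of scores $s_\theta(x,a)$, evaluated at $(X,A)$
and at $(X,\hat A)$ respectively.

The VC dimension of a set $F\subseteq\{0,1\}^m$ is the largest number of
coordinates on which $F$ shows every binary pattern. The VC dimension of a class
is the largest VC dimension of its set of decision vectors on finitely many
points. I denote it by $v_x$ for $\G_x$ and by $v_{x,\hat a}$ for
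$\G_{x,\hat a}$.

\paragraph{Welfare.}
Population and empirical welfare are
\[
W(G)=\E\big[Y(0)+(Y(1)-Y(0))G(Z)\big],\qquad
W_n(G)=\frac1n\sum_{i=1}^n
\left[\frac{Y_i(1-D_i)}{1-e(X_i)}+\Gamma_iG(Z_i)\right],
\]
where $\Gamma=YD/e(X)-Y(1-D)/(1-e(X))$. Within each class, $G^*_z$ denotes a
maximizer of $W$. Within each feasible class, $\hat G_z$ denotes a maximizer of
$W_n$, measurable in the sample and in its argument. The regret of an estimated
rule $\hat G$ is
\[
R(\hat G)=W(G^*_{x,a})-\E[W(\hat G)].
\]

\subsection{Main Assumptions}

The assumptions and their numbering are those of \citet{opocher}.

\begin{assumption}[Experiment]\label{a:dgp}\leavevmode
\begin{enumerate}
\item \textbf{Bounded outcomes.} $|Y(0)|,|Y(1)|\le M/2$.
\item \textbf{Random assignment.} $(Y(0),Y(1),\hat A)\perp D\mid X$, and
$e(\cdot)$ is known.
\item \textbf{Overlap.} $k\le e(X)\le1-k$ for some $k\in(0,1/2)$.
\end{enumerate}
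\end{assumption}

Under Assumption \ref{a:dgp}, $\E[D\mid X,\hat A,Y(0),Y(1)]=e(X)$. Hence every
fixed feasible rule $G$ satisfies $\E[W_n(G)]=W(G)$. Moreover,
\begin{equation}\label{eq:moment}
\E[\Gamma^2]\le\frac{M^2}{4}\,\E\left[\frac1{e(X)}+\frac1{1-e(X)}\right]
\le\frac{M^2}{4k(1-k)}.
\end{equation}

\begin{assumption}[Proxy]\label{a:proxy}
$\hat A=A+\varepsilon$, where $\varepsilon\perp A\mid X$.
\end{assumption}

\begin{assumption}[Policy classes]\label{a:class}\leavevmode
\begin{enumerate}
\item \textbf{Complexity.} The class in use has finite VC dimension.
\item \textbf{Flexibility.} $\G_x$ contains $G^{FB}(x)=\one\{\tau(x)\ge0\}$.
\item \textbf{Margin.} $\Pb(|s_\theta(X,A)|<t\mid X=x)\le\kappa t$ for all
$\theta$, $x$ and $t\ge0$.
\item \textbf{Lipschitz score.}
$|s_\theta(x,a+u)-s_\theta(x,a)|\le L_s|u|$ for all $\theta,x,a,u$.
\end{enumerate}
\end{assumption}

\section{Learning Policies without Covering Numbers}\label{sec:bounds}

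I first bound the statistical error, which is common to both feasible classes,
and then add the approximation error of each. Every bound holds for each $P$
that meets its assumptions, and therefore for the supremum over such $P$.

\subsection{Performance within a Policy Class}

\begin{lemma}[Correlation with random signs]\label{lem:key}
Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{-1,1\}$. Let
$B=(B_1,\dots,B_n)$ be a random vector, arbitrarily dependent on $\xi$, with
values in a fixed set $F\subseteq\{0,1\}^n$ of VC dimension at most $v$. Then
\[
\sum_{i=1}^n\big(\E[\xi_iB_i]\big)^2\le16v .
\]
\end{lemma}

The proof, in Appendix \ref{app:proofs}, reveals the coordinates of $B$ one at a
time. Correlation between $\xi_i$ and $B_i$ builds up only at steps that move
the forecasts of both. Early steps cannot move the forecasts of many signs,
because they carry little information in total. Late steps cannot move the
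forecast of any $B_i$ by much, because the most uncertain coordinates were
revealed first.

\begin{proposition}[Statistical error]\label{prop:stat}
Let Assumption \ref{a:dgp} hold, and let $\hat G$ maximize $W_n$ over a feasible
class $\G$ of VC dimension $v<\infty$. Then, for every $G\in\G$,
\[
W(G)-\E[W(\hat G)]\le r_n(v):=4M\sqrt{\frac{v}{nk(1-k)}} .
\]
\end{proposition}

The proof applies Lemma \ref{lem:key} to the decisions of $\hat G$, with signs
that select which observations are used for estimation. Since $1-k\ge k$,
\begin{equation}\label{eq:compare}
r_n(v)\le4\,\frac Mk\sqrt{\frac vn}.
\end{equation}

\subsection{Performance when Ignoring the Proxy}

\begin{theorem}[Covariate-Based rules]\label{thm:cb}
Let Assumptions \ref{a:dgp} and \ref{a:class}.1 hold, and let
$\bar\sigma:=\E\sqrt{\V(\tau(X,A)\mid X)}\le\sigma_0$. Then
\[
R(\hat G_x)\le r_n(v_x)+\frac{\sigma_0}2+\Delta,
\]
where $\Delta:=W(G^{FB})-W(G^*_x)$ satisfies
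$0\le\Delta\le M\,\Pb(G^*_x(X)\ne G^{FB}(X))$. Under Assumption
\ref{a:class}.2, $\Delta=0$.
\end{theorem}

By \eqref{eq:compare}, this gives Theorem 1 of \citet{opocher} with $C_1=4$ and
with $\sigma_0$ halved.

\subsection{Performance when Including the Proxy}

\begin{theorem}[Augmented rules]\label{thm:main}
Let Assumptions \ref{a:dgp}, \ref{a:proxy}, \ref{a:class}.1, \ref{a:class}.3 and
\ref{a:class}.4 hold, and let $\sqrt{\E[\varepsilon^2]}\le\rho$. Then, for every
$n\ge1$,
\[
R(\hat G_{x,\hat a})\le
4M\sqrt{\frac{v_{x,\hat a}}{nk(1-k)}}+M\kappa L_s\rho .
\]
\end{theorem}

By \eqref{eq:compare}, this gives the main theorem \eqref{eq:target} with
$C_1=4$. The original restriction $\rho\le1/(2\kappa)$ is not needed. The proof
applies Proposition \ref{prop:stat} to one comparison rule, the oracle's own
rule evaluated at the proxy.

\section{Sharpness of the Bounds}\label{sec:sharp}

Theorems 2 and 4 of \citet{opocher} assert minimax lower bounds for every class
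that satisfies Assumption \ref{a:class}. With a universal $c>0$, they read
\[
c\left(\frac Mk\sqrt{\frac{v_x}{n}}+\sigma_0\right)
\qquad\text{and}\qquad
c\left(\frac Mk\sqrt{\frac{v_{x,\hat a}}{n}}+M\kappa\rho\right).
\]
They are false in this generality.

\begin{example}[Constant rules]
Let $X$ take one value, and let each class consist of the two constant rules,
with scores $\pm1/\kappa$. Assumption \ref{a:class} holds for every $P$, and the
VC dimension is $1$. The oracle's rule is feasible, so regret is at most
$r_n(1)$ by Proposition \ref{prop:stat}. For small $k$, this is below
$cM/(k\sqrt n)$ at every $n$. It also tends to zero as $n$ grows, whatever
$\sigma_0$ and $\rho$ are.
\end{example}

Two repairs are needed. The factor $1/k$ must become $1/\sqrt k$, and the oracle
must be able to use the trait.

\begin{proposition}[Corrected lower bounds]\label{prop:lower}
Let $\hat G$ be any feasible estimated rule. In each part, $P$ satisfies
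Assumptions \ref{a:dgp} and \ref{a:proxy}.
\begin{enumerate}
\item Let $Q$ be a law of $(X,A)$ with $v$ disjoint cells of mass $1/v$. Suppose
every union of cells is, $Q$-almost surely, the treated set of a rule in
$\G_{x,a}$. Then, for some $P$ with $(X,A)\sim Q$ and $\varepsilon=0$,
\[
R(\hat G)\ge\frac M{24}\min\left\{1,\sqrt{\frac v{nk}}\right\}.
\]
If the cells depend on $x$ alone, this $P$ has $\bar\sigma=0$.
\item Suppose $\G_{x,a}$ contains $\one\{a\ge0\}$, and let $A$ be uniform on
$[-b,b]$ and independent of $X$. Then
$R(\hat G)\ge\frac M2\min\{\rho/b,1/2\}$ for some such $P$ with
$\sqrt{\E[\varepsilon^2]}\le\rho$.
\item In the setting of part 2, if $\hat G$ is Covariate-Based, then
$R(\hat G)\ge\frac12\min\{\sigma_0,M\}$ for some such $P$ with
$\bar\sigma\le\sigma_0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:lower}. Part 1 applies to any class, with $Q$
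uniform on a shattered set. That choice may violate the margin condition. In the
next example all the conditions hold together.

\begin{example}[One threshold per stratum]
Let $X\in\{1,\dots,v\}$ and $\theta\in\mathbb R^v$, with scores
$s_\theta(x)=\theta_x$ and $s_\theta(x,a)=L_s(a-\theta_x)$, where $L_s>0$. Each
class has VC dimension $v$. Take $X$ uniform and, independently, $A$ uniform on
$[-b,b]$ with $b=1/(\kappa L_s)$. Then Assumption \ref{a:class} holds, and
Proposition \ref{prop:lower} applies with the strata as cells. Regret never
exceeds $M$. Hence, over the laws allowed in Theorems \ref{thm:cb} and
\ref{thm:main}, the minimax regrets are, up to universal factors,
\[
\min\left\{M,\ M\sqrt{\frac v{nk}}+\sigma_0\right\}
\qquad\text{and}\qquad
\min\left\{M,\ M\sqrt{\frac v{nk}}+M\kappa L_s\rho\right\}.
\]
\end{example}

\section{Conclusions}\label{sec:end}

The regret bound for policy learning with a noisy proxy follows from Sauer's
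lemma and elementary properties of entropy, once the sample units are suitably
ordered. The argument gives an explicit constant and the correct dependence on
overlap. Both matter when the bound is used to divide a budget between
measurement and sample size, since that choice depends on the relative size of
its two terms.

\begin{thebibliography}{99}
\small
\bibitem[Alon et al.(2026)]{alon}
Alon, N., S. Hanneke, S. Moran, and T. Waknine (2026). Uniform convergence at
optimal rate and scale. arXiv:2610.24336.

\bibitem[Asadi et al.(2018)]{asadi}
Asadi, A. R., E. Abbe, and S. Verd\'u (2018). Chaining mutual information and
tightening generalization bounds. arXiv:1806.03803.

\bibitem[Assouad(1983)]{assouad}
Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci.
Paris, S\'er. I} 296, 1021--1024.

\bibitem[Athey and Wager(2021)]{aw}
Athey, S. and S. Wager (2021). Policy learning with observational data.
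\emph{Econometrica} 89, 133--161.

\bibitem[Dudley(1978)]{dudley}
Dudley, R. M. (1978). Central limit theorems for empirical measures.
\emph{Annals of Probability} 6, 899--929.

\bibitem[Haussler(1995)]{haussler}
Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube
with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69,
217--232.

\bibitem[Impagliazzo et al.(2014)]{imr}
Impagliazzo, R., C. Moore, and A. Russell (2014). An entropic proof of Chang's
inequality. \emph{SIAM J. Discrete Math.} 28, 173--176.

\bibitem[Jin et al.(2022)]{jin}
Jin, Y., Z. Ren, Z. Yang, and Z. Wang (2022). Policy learning ``without''
overlap: Pessimism and generalized empirical Bernstein's inequality.
arXiv:2212.09900.

\bibitem[Kitagawa and Tetenov(2018)]{kt}
Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare
maximization methods for treatment choice. \emph{Econometrica} 86, 591--616, and
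Supplement, Appendix A.

\bibitem[Montanari(2008)]{montanari}
Montanari, A. (2008). Estimating random variables from random sparse
observations. \emph{European Transactions on Telecommunications} 19, 385--403.

\bibitem[Opocher(2026)]{opocher}
Opocher, G. (2026). Better measurement or larger samples? Data collection for
policy learning with unobserved heterogeneity. arXiv:2604.07181.

\bibitem[Raghavendra and Tan(2012)]{rt}
Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality
constraints using SDP hierarchies. \emph{Proceedings of SODA}.

\bibitem[Sauer(1972)]{sauer}
Sauer, N. (1972). On the density of families of sets. \emph{J. Combin. Theory A}
13, 145--147.

\bibitem[Shelah(1972)]{shelah}
Shelah, S. (1972). A combinatorial problem; stability and order for models and
theories in infinitary languages. \emph{Pacific J. Math.} 41, 247--261.

\bibitem[Steinke and Zakynthinou(2020)]{sz}
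Steinke, T. and L. Zakynthinou (2020). Reasoning about generalization via
conditional mutual information. arXiv:2001.09122.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
Vapnik, V. N. and A. Ya. Chervonenkis (1971). On the uniform convergence of
relative frequencies of events to their probabilities. \emph{Theory Probab.
Appl.} 16, 264--280.

\bibitem[Zhang(2026)]{zhang}
Zhang, G. (2026). The optimal sample complexity of pointwise replicable agnostic
learning. arXiv:2610.25062, Lemma S3.3.

\bibitem[Zhou et al.(2022)]{zhou}
Zhou, R., C. Tian, and T. Liu (2022). Stochastic chaining and strengthened
information-theoretic generalization bounds. arXiv:2201.12192.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Formal Proofs}\label{app:proofs}

Logarithms are natural, and $H$ is Shannon entropy. Besides the basic rules for
entropy, I use two standard facts.

The first is Sauer's lemma \citep{sauer,shelah}. A set $F\subseteq\{0,1\}^m$ of
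VC dimension at most $v$ has at most $\sum_{j\le v}\binom mj$ elements, and
hence
\begin{equation}\label{eq:sauer}
\log|F|\le\Lambda(m),\qquad \Lambda(t):=\int_0^t\min\{1,v/u\}\,du .
\end{equation}
For $v\ge1$, $\Lambda(m)$ equals $m$ if $m\le v$ and $v+v\log(m/v)$
otherwise.\footnote{For completeness, delete the last coordinate. The resulting
patterns form a set of dimension at most $v$, and those with two extensions in
$F$ form a set of dimension at most $v-1$. Induction and Pascal's rule give the
count, starting from $|F|\le1$ when $v=0$ or $m=0$. For $m\ge v\ge1$,
$(v/m)^v\sum_{j\le v}\binom mj\le(1+v/m)^m\le\exp(v)$. For $m\le v$, use
$|F|\le2^m$.}

The second concerns the entropy $\eta(p)=-p\log p-(1-p)\log(1-p)$ of a bit:
\begin{equation}\label{eq:bit}
2p(1-p)\le\eta(p)\le\log2-\tfrac12(2p-1)^2 .
\end{equation}
The left inequality follows from $-\log u\ge1-u$. The right one follows from
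$\eta''\le-4$ by expanding at $p=1/2$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:key}}]
Order the indices greedily: the $m$th is a remaining index $i$ that maximizes
$H(B_i\mid B_1,\dots,B_{m-1})$. Call this maximum $h_m$. The order depends only
on the law of $B$, so it is not random. Let $\F_m=\sigma(B_1,\dots,B_m)$, with
$\F_0$ trivial, and write $\delta_mU=\E[U\mid\F_m]-\E[U\mid\F_{m-1}]$. These
martingale differences are orthogonal across $m$.

\textbf{Step 1: Entropy bounds.}
Fix $l\le n$. By the chain rule and \eqref{eq:sauer},
\begin{equation}\label{eq:chain}
\sum_{m\le l}h_m=H(B_1,\dots,B_l)\le\Lambda(l).
\end{equation}
By the left side of \eqref{eq:bit} and the greedy choice, for every $i$,
\begin{equation}\label{eq:labels}
\sum_{m\ge l}\E[(\delta_mB_i)^2]=\E[\V(B_i\mid\F_{l-1})]
\le\tfrac12H(B_i\mid\F_{l-1})\le\tfrac12h_l .
\end{equation}
By the right side of \eqref{eq:bit}, subadditivity of entropy and
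$H(\xi)=n\log2$,
\begin{equation}\label{eq:signs}
\begin{split}
\sum_{m\le l}\frac12\sum_i\E[(\delta_m\xi_i)^2]
&=\frac12\sum_i\E\big[\E[\xi_i\mid\F_l]^2\big]
\le\sum_i\big(\log2-H(\xi_i\mid\F_l)\big)\\
&\le H(\xi)-H(\xi\mid\F_l)\le H(B_1,\dots,B_l)\le\Lambda(l).
\end{split}
\end{equation}

\textbf{Step 2: Summation.}
If $x_1,\dots,x_n\ge0$ and $\sum_{m\le l}x_m\le\Lambda(l)$ for all $l$, then
\begin{equation}\label{eq:sum}
\sum_m\frac{x_m}{\sqrt m}
=\int_0^\infty\frac{\sum_{m\le t}x_m}{2t^{3/2}}\,dt
\le\int_0^\infty\frac{\Lambda(t)}{2t^{3/2}}\,dt
=\int_0^\infty\frac{\min\{1,v/u\}}{\sqrt u}\,du=4\sqrt v .
\end{equation}

\textbf{Step 3: Cauchy--Schwarz.}
Since $\E[\xi_i]=0$ and $B_i$ is $\F_n$-measurable,
\[
\big(\E[\xi_iB_i]\big)^2
=\Big(\sum_m\E[\delta_m\xi_i\,\delta_mB_i]\Big)^2
\le\Big(\sum_m\sqrt m\,\E[(\delta_mB_i)^2]\Big)
\Big(\sum_m\frac{\E[(\delta_m\xi_i)^2]}{\sqrt m}\Big).
\]
Because $\sqrt m\le\sum_{l\le m}1/\sqrt l$, inequality \eqref{eq:labels} bounds
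the first factor by $\frac12\sum_lh_l/\sqrt l$. This is at most $2\sqrt v$ by
\eqref{eq:chain} and \eqref{eq:sum}. The second factors, summed over $i$, total
at most $8\sqrt v$ by \eqref{eq:signs} and \eqref{eq:sum}. The product is $16v$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:stat}}]
Draw $2n$ independent observations $O_i^+,O_i^-$ and independent uniform signs
$\xi_i$. Compute $W_n$ and $\hat G$ from the sample $(O_i^{\xi_i})_{i\le n}$.
The other $n$ observations form an independent sample with the same law. Call
its empirical welfare $W_n'$. By unbiasedness,
\[
W(G)=\E[W_n(G)]\le\E[W_n(\hat G)],\qquad \E[W(\hat G)]=\E[W_n'(\hat G)].
\]
Subtract. The terms that do not involve the rule cancel in expectation, so
\begin{equation}\label{eq:ghost}
W(G)-\E[W(\hat G)]\le
\frac1n\,\E\sum_i\xi_i\Gamma_i^+\hat G(Z_i^+)
+\frac1n\,\E\sum_i(-\xi_i)\Gamma_i^-\hat G(Z_i^-).
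\end{equation}
Conditional on the $2n$ observations, Lemma \ref{lem:key} applies to
$B_i=\hat G(Z_i^+)$. By Cauchy--Schwarz, the first sum has conditional mean at
most $4\sqrt v\,(\sum_i(\Gamma_i^+)^2)^{1/2}$. By Jensen's inequality, its mean
is at most $4\sqrt{vn\,\E[\Gamma^2]}$. The second sum obeys the same bound, with
$-\xi$ as the signs. Thus \eqref{eq:ghost} is at most
$8\sqrt{v\,\E[\Gamma^2]/n}$, which is at most $r_n(v)$ by \eqref{eq:moment}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cb}}]
Let $U=\tau(X,A)-\tau(X)$, so that $\E[U\mid X]=0$. With $u_+=\max\{u,0\}$,
\[
W(G^*_{x,a})-W(G^{FB})\le\E[\tau(X,A)_+-\tau(X)_+]\le\E[U_+]
=\tfrac12\E|U|\le\tfrac12\bar\sigma .
\]
Add $W(G^{FB})-W(G^*_x)=\Delta$, and apply Proposition \ref{prop:stat} to
$G^*_x$. The claims about $\Delta$ follow from
$\Delta=\E[|\tau(X)|\,\one\{G^*_x(X)\ne G^{FB}(X)\}]$, from $|\tau(X)|\le M$,
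and from the optimality of $G^*_x$ in $\G_x$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $s$ be the score of $G^*_{x,a}$, and let
$G=\one\{s(X,\hat A)\ge0\}\in\G_{x,\hat a}$. If these two rules disagree, zero
lies between $s(X,A)$ and $s(X,\hat A)$, so $|s(X,A)|\le L_s|\varepsilon|$. The
margin condition also holds for the event $\{|s(X,A)|\le t\}$, by taking limits
from above in $t$. Since $\varepsilon\perp A\mid X$, the probability of
disagreement given $(X,\varepsilon)$ is therefore at most
$\kappa L_s|\varepsilon|$. A disagreement costs at most $M$, so
\[
W(G^*_{x,a})-W(G)\le M\kappa L_s\,\E|\varepsilon|\le M\kappa L_s\rho .
\]
Add the bound $W(G)-\E[W(\hat G_{x,\hat a})]\le r_n(v_{x,\hat a})$ of
Proposition \ref{prop:stat}.
\end{proof}

\section{Additional Results}\label{app:lower}

Part 1 of Proposition \ref{prop:lower} uses the method of \citet{assouad}. Parts
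2 and 3 adapt the constructions of \citet{opocher}.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lower}}]
Throughout, $D\sim\mathrm{Bernoulli}(k)$ is independent of
$(X,A,\varepsilon,Y(0),Y(1))$.

\textbf{Part 1.}
Let $\gamma=\frac13\min\{1,\sqrt{v/(nk)}\}$, and draw $\omega$ uniformly from
$\{-1,1\}^v$. Under $P_\omega$, set $Y(0)=0$. Given $(X,A)$ in cell $j$, set
$Y(1)=\pm M/2$ with probabilities $(1\pm\gamma\omega_j)/2$. The oracle treats
the cells with $\omega_j=1$, and its welfare averages $\gamma M/4$. If $\hat G$
treats a share $g_j\in[0,1]$ of cell $j$, its welfare is
$\frac{\gamma M}{2v}\sum_j\omega_jg_j$.

Two sample laws that differ only in $\omega_j$ have Kullback--Leibler divergence
\[
\frac{nk}v\,\gamma\log\frac{1+\gamma}{1-\gamma}
\le\frac{nk}v\,\frac{2\gamma^2}{1-\gamma}\le\frac13 .
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total
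variation distance by $1/2$. Hence $\E[\omega_jg_j]\le1/4$, and the welfare of
$\hat G$ averages at most $\gamma M/8$. Some $\omega$ therefore gives regret at
least $\gamma M/8$. If the cells depend on $x$ alone, so does $\tau(x,a)$, and
$\bar\sigma=0$.

\textbf{Part 2.}
Let $r=\min\{\rho,b/2\}$, and let $\varepsilon$ be uniform on $\{-r,r\}$ and
independent of $(X,A)$. Set $Y(1)=-Y(0)=\frac M2\operatorname{sign}(A)$. The
rule $\one\{A\ge0\}$ is optimal, and each departure from it costs $M$. The
events
\[
\{\varepsilon=r,\ -2r<A<0\}\qquad\text{and}\qquad\{\varepsilon=-r,\ 0<A<2r\}
\]
each have probability $r/(2b)$. They induce the same law of $(X,\hat A)$ and
call for opposite decisions. Every feasible rule thus errs with probability at
least $r/(2b)$, and its regret is at least $Mr/(2b)$.

\textbf{Part 3.}
Let $\mu=\min\{\sigma_0,M\}$, $\varepsilon=0$ and
$Y(1)=-Y(0)=\frac\mu2\operatorname{sign}(A)$. Then $\bar\sigma=\mu$. The oracle
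attains welfare $\mu/2$, while every rule based on $X$ alone attains $0$.
\end{proof}

\end{document}
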